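# Tight Ω(f log f) Hardness of Approximating (f, k)-Biclique Cover under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bipartite graph has an $(f,k)$-biclique cover if its edges can be covered by $k$ bicliques with no node in more than $f$ of them. Epasto and Upfal showed that for $f=2$ such a graph can be covered efficiently by about $2.83k$ bicliques, and asked for inapproximability results for general $f$. For every large constant $f$, we give a randomized reduction from Unique Games to distinguishing graphs that have an $(f,k)$-biclique cover from graphs in which every biclique cover, restricted or not, has size $\Omega(f\log f)\,k$. By the recent Unique Games theorem, no ratio of smaller order is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The bound persists when the nodes on one side belong to only $f^{\varepsilon}$ bicliques, for any fixed $\varepsilon>0$. Both statements are tight: with constant limits $f_L\ge f_R\ge2$ on the two sides, a randomized polynomial time algorithm finds an unrestricted cover of size $O(f_L\log f_R)\,k$.

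**Keywords:** biclique cover; hardness of approximation; unique games

## 1. Introduction

We study how well a minimum biclique cover can be approximated when the input is promised to have a small cover that uses each node only a few times.

A *biclique* of a bipartite graph $G=(L,R,E)$ is a pair $(X,Y)$ with $X\subseteq L$, $Y\subseteq R$ and $X\times Y\subseteq E$. We write $\mathrm{bc}(G)$ for the least number of bicliques covering $E$. An *$(f_L,f_R,k)$-biclique cover* is a cover by at most $k$ bicliques in which each node of $L$ lies in at most $f_L$ bicliques and each node of $R$ in at most $f_R$. If $f_L=f_R=f$, it is an *$(f,k)$-biclique cover*.

Computing $\mathrm{bc}(G)$ is NP-hard [2], and so is approximating it within $|L\cup R|^{1-\varepsilon}$ [3]. Minimizing only the number of bicliques per node gives the local biclique cover number, studied by Fishburn and Hammer [4] and Pinto [5]. Goetze and Schwebler [6] recently proved that it is NP-hard to compute. None of these results determines the approximation ratio when $f$ is a constant.

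The closest work is that of Epasto and Upfal [1], who introduced $(f_L,f_R,k)$-biclique covers. They proved that deciding whether an $(f,k)$-biclique cover exists is NP-complete for $f\ge5$. Given a graph with a $(2,k)$-biclique cover, their algorithm finds a cover by about $2.83k$ bicliques, with no limit on the number per node. They left inapproximability for general $f$ open.

### Motivation

In the biological applications of [1], bicliques are hidden factors, and each individual carries few of them. The ratio $2.83$ does not depend on the sample size, and one would like to know how such a guarantee must degrade when individuals carry more than two factors. The two sides represent different populations, so the two limits need not be equal.

There is also a structural reason to ask. In Orlin's reduction [2], which [1] adapts, the difficult edges form a matching, and the other edges are covered by auxiliary bicliques that avoid the matching. If each node is in at most $f$ auxiliary bicliques, then Bollobás's set-pair inequality [7] shows that a biclique contains at most $\binom{2f}{f}$ matching edges. The greedy algorithm therefore covers the matching within a factor $O(f)$ of optimal. This suggests that the answer is linear in $f$. We show that it is larger, using a reduction of a different shape.

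## 2. Overview of New Results

Throughout, $f_L$ and $f_R$ are constants, and the degrees of polynomial running times may depend on them. We use the same notion of approximation as [1], and allow randomization.

**Problem 1** (Approximation with ratio $r$)**.** *Given $k$ and a graph $G$ that has an $(f_L,f_R,k)$-biclique cover, output, with probability at least $2/3$, at most $rk$ bicliques covering $G$. A node may lie in any number of the output bicliques.*

### 2.1. The Lower Bound

**Results 1.** *Our main result (Theorem 1) is that, for fixed $\varepsilon>0$, large $f_L$ and $f_R\ge f_L^{\varepsilon}$, every polynomial time algorithm for Problem 1 has ratio $\Omega_\varepsilon(f_L\log f_L)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof uses the Unique Games theorem (Fact 1).*

### 2.2. Tightness

**Results 2.** *For $f_L\ge f_R\ge2$, ratio $O(f_L\log f_R)$ is achievable in randomized polynomial time (Theorem 2). Hence, given Fact 1 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for $f_L=f_R=f$ is $\Theta(f\log f)$. The condition $f_R\ge f_L^\varepsilon$ is also necessary, since $f_R=f_L^{o(1)}$ allows ratio $o(f_L\log f_L)$.*

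### 2.3. Results Used from the Literature

A *unique game* is a bipartite multigraph $(\mathcal X,\mathcal Y,\mathcal E)$ with an alphabet $\Sigma$ and a permutation $\pi_e$ of $\Sigma$ for each edge. A labeling $\Lambda$ satisfies $e=xy$ if $\Lambda(y)=\pi_e(\Lambda(x))$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Fact 1.** *For every $\zeta\in(0,1/2)$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$, even if all nodes of $\mathcal X$ have the same degree.*

This was conjectured by Khot [8] and proved in the 2026 preprint [9]; see [10] for the degree condition. Without [9], our lower bound holds under the Unique Games Conjecture.

Give a finite set $\Omega$ the uniform measure. For $g:\Omega^n\to[0,1]$, let $\mathrm{Inf}_i^{\le t}(g)$ be the sum of the squared Fourier coefficients of $g$ that have degree at most $t$ and involve coordinate $i$. This quantity is convex in $g$ and at most $1$, and its sum over $i$ is at most $t$.

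**Fact 2.** *Let $T$ be a symmetric stochastic matrix on $\Omega$ whose eigenvalues, except for one equal to $1$, have absolute value at most $\rho<1$. For every $\delta>0$ there are $\tau>0$ and $t$, independent of $n$, with the following property. If $g,g':\Omega^n\to[0,1]$ and $\mathrm{Inf}^{\le t}_i(g)<\tau$ for all $i$, then*
$$\mathbf E[g'\cdot T^{\otimes n}g]\ \ge\ (\mathbf E g\cdot\mathbf E g')^{1/(1-\rho)}-\delta .$$

This combines two theorems. Dinur, Mossel and Regev [11, Theorem 3.1] bound the left side from below by $\Pr(\xi\in H,\ \xi'\in H')-\delta$. Here $\xi,\xi'$ are standard Gaussians with correlation $\rho_0\in[0,\rho]$, and $H,H'$ are half-lines of measures $\mathbf Eg$ and $\mathbf Eg'$. Borell's reverse hypercontractive inequality [12] bounds this probability from below by $\|1_H\|_{1-\rho_0}\|1_{H'}\|_{1-\rho_0}$.

## 3. The Lower Bound

In this section we prove the following result.

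**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are $\gamma>0$ and $f_0$ such that, for all constants $f_L\ge f_0$ and $f_R\ge f_L^{\varepsilon}$, there is a randomized polynomial time reduction from the problem in Fact 1, with a suitable $\zeta$, to distinguishing the following cases:*

*Yes-instance: $G$ has an $(f_L,f_R,k)$-biclique cover.*

*No-instance: $\mathrm{bc}(G)>\gamma\,(f_L\log f_L)\,k$.*

*The reduction errs with probability at most $1/10$. Consequently, given Fact 1, Problem 1 has no polynomial time algorithm with ratio $\gamma f_L\log f_L$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### Main Ideas

The difficult edges will form stars. The leaves of a star are indexed by $[q]^K$, as in Feige's partition systems [13]: a leaf selects one of $q$ matrix columns from each of $K$ groups. The star also has $d$ matrix rows, and the useful bicliques correspond to matrix entries. A leaf thus lies in about $Kd$ useful bicliques, where $d=\Theta(\log K)$. Step 1 shows that choosing among the entries is hard within a factor $\Omega(Kd)$.

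A biclique shared by several stars needs edges between those stars, and we must cover these with only $O(K)$ auxiliary bicliques per node. Two stars are joined in two directions, from the leaves of one to the center of the other and back. In Step 2 we let one direction compare columns and the other compare rows. The costs of the two comparisons then add, although the numbers of rows and columns multiply. Each comparison is only partial, so unintended bicliques appear. Step 4 shows that every biclique can be replaced by a constant number of intended bicliques and stars.

**Parameters.** Fix an integer $h\ge1$, and let $d$ be sufficiently large in terms of $h$. Put
$$q=2^{8d},\qquad K=q^h,\qquad \Delta=4(4h+1)^2 .$$

### 3.1. Step 1: A Hard Problem on Matrices

Consider a matrix with row set $\mathcal R=\mathbb Z_{4d}$ and column set $\mathcal C$. A *test* consists of a set $Z\subset\mathcal R$ of $d$ rows and of columns $a_{ij}\in\mathcal C$, for $i\in[K]$ and $j\in[q]$. The columns need not be distinct.

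A set $S\subseteq\mathcal R\times\mathcal C$ *kills group $i$* if it meets $Z\times\{a_{ij}\}$ for every $j\in[q]$. It *kills* the test if it kills some group. Otherwise the test *survives* $S$.

**Lemma 1.** *There is $\zeta=\zeta(h,d)>0$ such that, from a game as in Fact 1, one can construct in polynomial time a set $\mathcal C$ with $|\mathcal C|\ge K^d$ and an efficiently samplable distribution on tests with these properties:*

1. *$Z$ is uniform, and given $Z$, each $a_{ij}$ is uniform in $\mathcal C$.*
2. *If the value is at least $1-\zeta$, some set of density $2\Delta/(Kd)$ kills a random test with probability at least $1-K^{-3}$.*
3. *If the value is at most $\zeta$, then for every set $S$ of density at most $1/4$, a random test survives $S$ with probability at least $4^{-d-2}$.*

Groups of queries that share a hidden string appear in the tests of Bansal and Khot [14]. The decoding argument below is the standard one from [15].

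**Proof.** Let $\Omega$ be a set of size $Q=Kd/2$, partitioned as $\{0\}\cup\Gamma\cup O$ with $|\Gamma|=\Delta$.

*The noise.* Put $\eta=(\Delta-1)/|O|$, which is at most $1/\Delta$ for large $d$. Define a symmetric matrix $T$ on $\Omega$ whose entries are

- $1/\Delta$ between $0$ and each element of $\Gamma$,
- $(1-1/\Delta)/|O|$ between $\Gamma$ and $O$,
- $(1-\eta)/|O|$ on $O\times O$,

and zero elsewhere. Each row sums to $1$, and a step from $0$ always lands in $\Gamma$. The squared entries, and hence the squared eigenvalues, sum to at most $2/\Delta+2\eta+1\le1+4/\Delta$. So Fact 2 applies with $\rho=1/(4h+1)$, for which $1/(1-\rho)=1+1/(4h)$. Let $\tau$ and $t$ be the constants it gives for $\delta=q^{-3/4}/(4K)$. We also write $T$ for its tensor powers.

*The rotations.* The set $D_0\subset\Omega^d$ of tuples containing a $0$ has density
$$1-(1-1/Q)^d\ge 2/K-2/K^2\ge1/K .$$
Arrange $\Omega^d$ on a cycle with $D_0$ as an interval, and let $\varphi_i$ be the rotation by $i|D_0|$ places. Every tuple is mapped into $D_0$ by at least one of the bijections $\varphi_1,\dots,\varphi_K$.

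*The test.* Let $\mathcal C=\mathcal X\times\Omega^{\Sigma\times\mathcal R}$, so that $|\mathcal C|\ge Q^{4d}\ge K^d$. For $\sigma\in\Omega^{\Sigma\times\mathcal R}$ and an edge $e$, define $\sigma^e(\theta,r)=\sigma(\pi_e(\theta),r)$. Sample a test as follows.

- Choose $Z$ uniformly, and let $y\in\mathcal Y$ be the endpoint of a uniformly random edge.
- Choose $w\in\Omega^{\Sigma\times\mathcal R}$ uniformly. For $i\in[K]$, obtain $w_i$ from $w$ by applying $\varphi_i$ to the tuple $(w(\theta,r))_{r\in Z}$, for each $\theta\in\Sigma$.
- Independently for each $(i,j)$, choose a uniformly random edge $e=xy$ at $y$. Obtain $\sigma$ from $w_i$ by an independent step of $T$ in every coordinate, and set $a_{ij}=(x,\sigma^e)$.

Given $Z$ and $y$, each $w_i$ is uniform, and so is each $\sigma$. Each $e$ is marginally a uniform edge, so $x$ is uniform. This proves property 1.

*Property 2.* Let $\Lambda$ satisfy at least a $1-\zeta$ fraction of the edges, and let
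$$S_0=\{(r,(x,\sigma)):\ \sigma(\Lambda(x),r)\in\Gamma\}.$$
Its density is $\Delta/Q=2\Delta/(Kd)$. If $\zeta\le K^{-5}$, then all $Kq$ sampled edges are satisfied with probability at least $1-K^{-3}$. Suppose they are. By the choice of the rotations, there are $i\in[K]$ and $r\in Z$ with $w_i(\Lambda(y),r)=0$. For every $j$, the column $a_{ij}=(x,\sigma^e)$ then has $\sigma^e(\Lambda(x),r)=\sigma(\Lambda(y),r)\in\Gamma$. So $S_0$ kills group $i$.

*Property 3.* Let $g_{Z,x}(\sigma)$ be $1$ if $Z\times\{(x,\sigma)\}$ misses $S$, and $0$ otherwise. Let $g_{Z,y}(\sigma)$ be the average of $g_{Z,x}(\sigma^e)$ over the edges $e=xy$ at $y$. Put $\mu=4^{-d-1}$.

At least half of the columns have at most $2d$ of their $4d$ entries in $S$. In such a column, $Z$ avoids these entries with probability at least $4^{-d}$. Thus the mean $\mathbf E g_{Z,y}$ is at least $2\mu$ on average over $(Z,y)$. It follows that $\mathbf E g_{Z,y}\ge\mu$ with probability at least $\mu$.

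Fix $Z$. Call $y$ *influential* if $\mathrm{Inf}^{\le t}_{(\theta,r)}(g_{Z,y})\ge\tau$ for some $(\theta,r)$, and label $y$ with such a $\theta$. By convexity, at least a $\tau/2$ fraction of the edges $e=xy$ at $y$ satisfy
$$\mathrm{Inf}^{\le t}_{(\pi_e^{-1}(\theta),r)}(g_{Z,x})\ge\tau/2 .$$
Each $g_{Z,x}$ has at most $2t/\tau$ coordinates of influence at least $\tau/2$. Label $x$ with the first component of a random one, and label all remaining nodes arbitrarily. In expectation this satisfies at least a fraction $\Pr(y\text{ is influential})\cdot\tau^2/(4t)$ of the edges. So if $\zeta\le\mu\tau^2/(8t)$, then $y$ is influential with probability at most $\mu/2$.

Hence, with probability at least $\mu/2$, the function $g=g_{Z,y}$ has mean at least $\mu$ and all its low-degree influences are below $\tau$. Fix such $Z$ and $y$. We claim that the set $H=\{w:Tg(w)\le q^{-3/4}\}$ has density $\nu\le1/(4K)$. Otherwise $\delta<\nu q^{-3/4}$, and Fact 2 gives
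$$\nu q^{-3/4}\ \ge\ \mathbf E[1_H\cdot Tg]\ \ge\ \nu\,(4K)^{-1/(4h)}\mu^{5/4}-\delta\ >\ \nu\,2^{-4.5d-3}-\nu q^{-3/4}.$$
Since $q^{-3/4}=2^{-6d}$, this is false for $d\ge3$.

Given $w_i$, the $q$ sets $Z\times\{a_{ij}\}$ miss $S$ independently, each with probability $Tg(w_i)$. So group $i$ is killed with probability at most
$$\frac1{4K}+(1-q^{-3/4})^q\le\frac1{4K}+e^{-q^{1/4}}\le\frac1{2K}.$$
By a union bound over the groups, the test survives with conditional probability at least $1/2$. Overall, it survives with probability at least $\mu/4=4^{-d-2}$. □

### 3.2. Step 2: The Graph

**Ports and blocks.** Put $b=\sqrt q$ and $s=16h$. The *ports* are the elements of $\mathcal P=[b]^s$, in lexicographic order. There are $D=b^s=K^8$ of them, and we view them as the leaves of a $b$-ary tree of depth $s$.

A *block* is the set of ports below a tree node other than the root. There are at most $2D$ blocks. For ports $I<I'$ there is a unique pair of sibling blocks $B<B'$ with $I\in B$ and $I'\in B'$. We say that this pair *separates* $I$ and $I'$.

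**Points.** Identify $\mathcal C$ with a cyclic group. A *point* is a pair $(\beta,\alpha)$ consisting of a *row vector* $\beta\in\mathcal R^{\mathcal P}$ and a *column vector* $\alpha\in\mathcal C^{\mathcal P}$. There are $N=(4d|\mathcal C|)^D$ points.

An *$I$-line* in $\mathcal R^{\mathcal P}$ or $\mathcal C^{\mathcal P}$ is obtained by fixing all coordinates except $I$. An *$I$-plane* is the product of an $I$-line of each kind. For each $I$, the $I$-planes partition the points. The map $(\beta,\alpha)\mapsto(\sum_J\beta_J,\sum_J\alpha_J)$ identifies each plane with the matrix $\mathcal R\times\mathcal C$, preserving rows and columns.

**Clouds.** We sample $m=2^{2d+9}N$ *clouds* independently. To sample a cloud $c$, choose a port $I_c$ and an $I_c$-plane uniformly, draw a test from Lemma 1, and place it in that plane by the identification above. Sampling constraints in order to reduce degrees is a standard device; see, for example, [16].

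The cloud $c$ then has a set $Z_c$ of $d$ row vectors on an $I_c$-line, and column vectors $\alpha^c_{ij}$ on an $I_c$-line. For $J\ne I_c$, write $\ell_c(J)$ for the common $J$-th coordinate of these column vectors. The *points of $c$* are the pairs $(\beta,\alpha^c_{ij})$ with $\beta\in Z_c$. Killing and surviving are defined for clouds exactly as for tests.

**Nodes.** The right nodes of $G$ are the $m$ clouds. Each cloud $c$ has a set of left nodes $L_c=\{(c,z):z\in[q]^K\}$, all joined to $c$ by *star edges*. The node $(c,z)$ *selects* the column vectors $\alpha^c_{1z_1},\dots,\alpha^c_{Kz_K}$.

**Tags.** In addition, a left node and a right node are joined whenever they hold a common *tag*. There are two kinds.

- A *column tag* is a pair $(B,\xi)$, where $B$ is a block and $\xi\in\mathcal C^B$. A left node $(c,z)$ holds it if $I_c\in B$ and $(c,z)$ selects some $\alpha$ with $\alpha|_B=\xi$. A right node $c$ holds it if $I_c$ lies in a later sibling of $B$ and $\ell_c|_B=\xi$.
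- A *row tag* is a tuple $(B,B',\beta,\xi)$, where $B<B'$ are siblings, $\beta$ is a row vector, and $\xi\in\mathcal C^{\mathcal P\setminus(B\cup B')}$. A left node $(c,z)$ holds it if $I_c\in B'$, $\beta\in Z_c$, and $\ell_c$ agrees with $\xi$. A right node $c$ holds it if $I_c\in B$, $\beta\in Z_c$, and $\ell_c$ agrees with $\xi$.

For fixed $h$ and $d$, the construction takes polynomial time.

**Lemma 2.** *Let $c$ and $c'$ be distinct clouds.*

*(a) If $I_c=I_{c'}$, no node of $L_c$ is adjacent to $c'$.*

*Suppose instead that $I_c<I_{c'}$, and let $B<B'$ separate these ports.*

*(b) A node of $L_c$ is adjacent to $c'$ iff it selects some $\alpha$ with $\alpha|_B=\ell_{c'}|_B$.*

*(c) A node of $L_{c'}$ is adjacent to $c$ iff $Z_c\cap Z_{c'}\neq\emptyset$ and $\ell_c,\ell_{c'}$ agree outside $B\cup B'$.*

**Proof.** If a left node and a right node share a column tag, then the port of the left node is the earlier one, and the block in the tag is the first block of the separating pair. If they share a row tag, then the port of the left node is the later one, and the blocks in the tag are the separating pair. The remaining conditions restate the definitions. □

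### 3.3. Step 3: Games of High Value

Put $k=\lfloor(2\Delta+2)N/(Kd)\rfloor$.

**Lemma 3.** *If the game has value at least $1-\zeta$, then with probability at least $9/10$ the graph $G$ has a $(3sK,\,3sq,\,k)$-biclique cover.*

**Proof.** *Edges given by tags.* The holders of a tag form a biclique, and these bicliques cover all edges other than star edges. The number of tags is at most
$$2D|\mathcal C|^{D-1}+4D^2|\mathcal R|^D|\mathcal C|^{D-2}\le\frac{6D^2N}{|\mathcal C|}\le6K^{16-d}N\le\frac N{Kd}.$$
A port lies in $s$ blocks, each with fewer than $b$ siblings. So a left node holds at most $sK$ column tags, a right node holds at most $sb$ column tags, and every node holds at most $sbd$ row tags. Since $bd\le q\le K$, a left node holds at most $2sK$ tags and a right node at most $2sq$.

*Bad clouds.* Let $S$ be the set of points whose coordinate sums lie in the set given by property 2 of Lemma 1. Then $|S|=2\Delta N/(Kd)$. Call a cloud *bad* if it survives $S$, or if it shares a point with another cloud that has the same port.

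The first event has probability at most $K^{-3}$. A cloud has at most $dKq$ points. By property 1, a cloud with a given port contains a given point with probability at most $dKq/N$. So the second event has probability at most
$$\frac mD\cdot\frac{(dKq)^2}{N}\le\frac{2^{2d+9}d^2K^4}{K^8}\le K^{-3}.$$
The expected number of bad clouds is at most $2mK^{-3}\le N/(10Kd)$. With probability at least $9/10$ there are at most $N/(Kd)$ of them. For each bad cloud $c$ we use the biclique $(L_c,\{c\})$.

*Good clouds.* For each remaining cloud $c$, fix a group $i(c)$ killed by $S$. For each $j\in[q]$, fix a point $P(c,j)\in S$ that lies in $Z_c\times\{\alpha^c_{i(c)j}\}$. For $P=(\beta,\alpha)\in S$, define
$$X_P=\{(c,z): c\text{ good},\ P(c,z_{i(c)})=P\},\qquad Y_P=\{c\text{ good}: P(c,j)=P\text{ for some }j\}.$$
We check that $(X_P,Y_P)$ is a biclique. Every node of $X_P$ selects $\alpha$ and belongs to a cloud of $Y_P$. The clouds of $Y_P$ are good and share the point $P$, so their ports are distinct. Each $c\in Y_P$ has $\beta\in Z_c$, and $\ell_c$ agrees with $\alpha$. Thus every pair in $X_P\times Y_P$ is a star edge, or is an edge by Lemma 2(b) or (c).

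These bicliques cover the star edges of all good clouds. A left node lies in at most one of them, and a right node in at most $q$.

In total we have used at most $k$ bicliques, with at most $2sK+1\le3sK$ per left node and at most $2sq+q\le3sq$ per right node. □

### 3.4. Step 4: Games of Low Value

We first describe all bicliques of $G$. A biclique $(X,Y)$ *visits* the cloud $c$ if $c\in Y$ and $X\cap L_c\neq\emptyset$. A point $(\beta,\alpha)$ *explains* this visit if $\beta\in Z_c$ and every node of $X\cap L_c$ selects $\alpha$.

**Lemma 4.** *For every biclique of $G$ there is a list of at most $2^s$ items, each a point or a cloud, such that every visited cloud is either on the list or explained by a point on the list.*

**Proof.** By Lemma 2(a), the visited clouds have distinct ports. We show by induction on $j$ that $2^j$ items suffice for the visited clouds whose ports lie below a given tree node of height $j$. For $j=0$ there is at most one such cloud, and we list it.

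Let $j\ge1$. From now on, "cloud" means a visited cloud below the given node. Let $B_1<\dots<B_r$ be the child blocks that contain the port of a cloud. If $r\le2$, apply induction to each of them. If $r\ge3$, we find a single point that explains all clouds in $B_1,\dots,B_{r-1}$. Induction on $B_r$ then gives at most $1+2^{j-1}\le2^j$ items.

*The row vector.* Take two clouds in different child blocks. Their row sets intersect by Lemma 2(c). These sets lie on lines of different directions, so they share exactly one vector.

Now take clouds $c_1,c_2,c_3$ in three different child blocks, with pairwise common row vectors $\beta_{12},\beta_{13},\beta_{23}$. The vectors $\beta_{12}$ and $\beta_{13}$ agree outside coordinate $I_{c_1}$. In that coordinate both agree with $\beta_{23}$, because $Z_{c_2}$ and $Z_{c_3}$ lie on lines of other directions. So $\beta_{12}=\beta_{13}$, and this vector lies in all three row sets.

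Fix one such triple, with common vector $\beta$. Any further cloud $c$ is in a different child block from at least two members of the triple. The only common row vector of those two is $\beta$, so the preceding paragraph gives $\beta\in Z_c$.

*The column vector.* Fix $J\in\mathcal P$, and consider the clouds whose child block does not contain $J$. They occupy at least two child blocks. By Lemma 2(c), any two of them in different child blocks have the same value $\ell_c(J)$. Hence all of them have the same value, which we call $\alpha_J$. This defines a column vector $\alpha$.

Let $c$ be a cloud in $B_i$ with $i<r$, and let $(c,z)\in X$. Take a cloud $c'$ in $B_r$. By Lemma 2(b), the node $(c,z)$ selects a vector $\alpha'$ with $\alpha'|_{B_i}=\ell_{c'}|_{B_i}=\alpha|_{B_i}$. For $J\notin B_i$ we have $\alpha'_J=\ell_c(J)=\alpha_J$. So $\alpha'=\alpha$, and $(\beta,\alpha)$ explains $c$. □

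**Lemma 5.** *If the game has value at most $\zeta$, then with probability at least $9/10$ we have $\mathrm{bc}(G)>2^{-s-3}N$.*

**Proof.** Fix a set $S$ of at most $N/8$ points. For each port $I$, the density of $S$ is at most $1/4$ in at least half of the $I$-planes. By property 3 of Lemma 1, each cloud survives $S$ with probability at least $2^{-2d-5}$, independently of the others.

The expected number of survivors is therefore at least $16N$. By the Chernoff bound, there are fewer than $8N$ with probability at most $e^{-2N}$. There are at most $2^N$ choices of $S$. So with probability at least $9/10$, every set of at most $N/8$ points is survived by at least $8N$ clouds. Assume that this holds.

Suppose that $G$ has a cover by at most $2^{-s-3}N$ bicliques. Together, their lists from Lemma 4 contain a set $S$ of at most $N/8$ points, and at most $N/8$ clouds. Some cloud $c$ therefore survives $S$ and is on no list.

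For each $i\in[K]$, choose $z_i$ such that $Z_c\times\{\alpha^c_{iz_i}\}$ misses $S$. The biclique covering the star edge of $(c,z)$ visits $c$, so some $(\beta,\alpha)\in S$ explains the visit. Then $\beta\in Z_c$ and $\alpha=\alpha^c_{iz_i}$ for some $i$, contrary to the choice of $z_i$. □

**Proof of Theorem 1.** Take $h=\lceil2/\varepsilon\rceil$, so that $s$ and $\Delta$ depend only on $\varepsilon$. Given a large $f_L$, choose the largest $d$ with $3sK\le f_L$. Then $K>f_L/(3s\,2^{8h})$ and $d=(\log_2K)/(8h)$, so $Kd=\Omega_\varepsilon(f_L\log f_L)$. Also $3sq\le3s f_L^{\varepsilon/2}\le f_R$ when $f_L$ is large.

By Lemmas 3 and 5, each of the following holds with probability at least $9/10$. A game of high value gives a graph with an $(f_L,f_R,k)$-biclique cover. A game of low value gives a graph with
$$\frac{\mathrm{bc}(G)}k>\frac{Kd}{2^{s+3}(2\Delta+2)}\ge\gamma f_L\log f_L ,$$
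where $\gamma>0$ depends only on $\varepsilon$.

Given an algorithm with ratio $\gamma f_L\log f_L$, run it on $(G,k)$ and accept if it returns a cover within that bound. Games of high value are accepted with probability at least $3/5$, and games of low value with probability at most $1/10$. By Fact 1, $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 4. A Matching Upper Bound

We now show that the order of the ratio in Theorem 1 cannot be increased.

**Theorem 2.** *For all constants $f_L\ge f_R\ge2$, Problem 1 has a randomized polynomial time algorithm with ratio $O(f_L\log f_R)$. The hidden constant is absolute.*

### Main Ideas

We solve a linear program that covers the edges fractionally and respects the limits $f_L$ and $f_R$. Every biclique splits into $\exp(O(f_L\log f_R))$ cells, and the limits force the program to put weight at least $1/2$ on bicliques that contain a given cell entirely. Randomized rounding then loses only the logarithm of the number of cells.

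For the analysis, fix an $(f_L,f_R,k)$-biclique cover in which every biclique has an edge. Call its bicliques *factors*, and let $F(u)$ be the set of factors containing the node $u$. Then $uv\in E$ iff $F(u)\cap F(v)\neq\emptyset$. Let $\mathcal M$ be the set of inclusion-maximal bicliques that have an edge.

### 4.1. Cores

Let $X$ be a nonempty set of nodes on one side. For a set $C$ of factors, put $X_C=\{u\in X:C\subseteq F(u)\}$. Call $C$ a *$p$-core* of $X$ if there is a distribution on $X_C$, its *witness*, under which each factor outside $C$ lies in $F(u)$ with probability at most $1/p$. The maximization in the next proof is the usual way of finding a spread subfamily in work on sunflowers [17].

**Lemma 6.** *Let $p\ge1$, and suppose $|F(u)|\le f$ for all $u\in X$. Then $X$ is the union of at most $(2p)^f$ sets $X_C$ in which $C$ is a $p$-core.*

**Proof.** Given a distribution $\nu$ on $X$, choose $C$ to maximize $p^{|C|}\nu(X_C)$. Adding a factor to $C$ cannot increase this quantity, so $\nu$ conditioned on $X_C$ witnesses that $C$ is a $p$-core. Comparison with the empty set gives $\nu(X_C)\ge p^{-f}$.

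By the minimax theorem, there is a distribution on $p$-cores such that $\Pr(C\subseteq F(u))\ge p^{-f}$ for every $u\in X$. Since $F(u)$ has at most $2^f$ subsets, it contains a core of probability at least $(2p)^{-f}$. There are at most $(2p)^f$ such cores. □

**Lemma 7.** *The set $\mathcal M$ can be listed in polynomial time.*

**Proof.** Let $(X,Y)\in\mathcal M$, and apply Lemma 6 to $X$ with $p=f_Lf_R+1$. For each resulting core $C$, choose $f_R+1$ nodes of $X_C$, with repetition allowed, whose sets $F(u)\setminus C$ are pairwise disjoint. This can be done greedily, because at each stage fewer than $p$ factors must be avoided.

A right node adjacent to all these nodes has a factor in $C$, since it has at most $f_R$ factors. It is therefore adjacent to all of $X_C$. Hence $Y$ is the common neighborhood of at most $(f_R+1)(2p)^{f_L}$ nodes, and $X$ is the common neighborhood of $Y$. It suffices to try all node sets up to this size. □

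### 4.2. Algorithm

For $U\subseteq E$, let $\mathcal M_U$ be the set of bicliques in $\mathcal M$ that contain an edge of $U$. The program $\mathrm{LP}(U)$ has nonnegative variables $x_M$, $y_{M,u}$ and $z_{M,e}$, for $M\in\mathcal M$, nodes $u$ and edges $e$. The last two are fixed to zero unless $u$, respectively $e$, belongs to $M$. The program minimizes $\sum_{M\in\mathcal M_U}x_M$ subject to
$$z_{M,uv}\le\min(x_M,\,y_{M,u},\,y_{M,v}),\qquad \sum_Mz_{M,e}\ge1\quad(e\in E),$$
$$\sum_My_{M,u}\le f_L\quad(u\in L),\qquad\sum_My_{M,v}\le f_R\quad(v\in R).$$
Only the objective depends on $U$. Put
$$W=(8f_R^2)^{f_L}(8f_L^2)^{f_R},\qquad \lambda=2\lceil\ln(2W)\rceil .$$
Since $f_L\ge f_R\ge2$, we have $\lambda=O(f_L\log f_R+f_R\log f_L)=O(f_L\log f_R)$.

**Algorithm 1** RoundAndRepeat$(G,f_L,f_R,k)$

1. List $\mathcal M$, and set $U\leftarrow E$.
2. Repeat $\lceil\log_2(6k)\rceil$ times:
   - Solve $\mathrm{LP}(U)$.
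   - Pick each $M\in\mathcal M_U$ independently with probability $\min(1,\lambda x_M)$.
   - Remove the edges of the picked bicliques from $U$.
3. Return all picked bicliques.

### 4.3. Correctness of the Algorithm

**Lemma 8.** *The edge set of each $(X,Y)\in\mathcal M$ is a union of at most $W$ sets, called cells, with the following property. In every feasible solution, the bicliques containing a given cell have total $x$-weight at least $1/2$.*

**Proof.** Apply Lemma 6 to $X$ with $p=4f_R^2$ and to $Y$ with $p=4f_L^2$. The cells are the resulting products $X_C\times Y_{C'}$. Fix one, and draw $u$ and $v$ independently from the witnesses of $C$ and $C'$. Since $uv$ is always an edge, $\sum_M\mathbf E[z_{M,uv}]\ge1$.

Suppose that $M$ does not contain $X_C$. By maximality, some right node $v^*$ of $M$ is not adjacent to some node of $X_C$, and so $F(v^*)\cap C=\emptyset$. If $u$ belongs to $M$, then $F(u)$ contains one of the at most $f_R$ factors of $v^*$. This has probability at most $1/(4f_R)$. By independence,
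$$\mathbf E[z_{M,uv}]\le\frac{\mathbf E[y_{M,v}]}{4f_R}.$$
Together, all such $M$ contribute at most $1/4$ to the sum. By symmetry, so do those that do not contain $Y_{C'}$. The remaining bicliques contain the cell and contribute at least $1/2$. The lemma follows from $z_{M,uv}\le x_M$. □

**Proof of Theorem 2.** The running time is polynomial by Lemma 7. Extend each factor $i$ to a fixed $M_i\in\mathcal M$, and call $i$ *active* if $M_i\in\mathcal M_U$. Let $x_M$, $y_{M,u}$ and $z_{M,uv}$ count the factors $i$ with $M_i=M$ among all factors, among $F(u)$, and among $F(u)\cap F(v)$, respectively. This solution is feasible, and its value is the number of active factors. So the expected number of bicliques picked in a round is at most $\lambda$ times the number of active factors.

Consider a cell of $M_i$ that meets $U$. Every maximal biclique containing it lies in $\mathcal M_U$. By Lemma 8, none of them is picked with probability at most $e^{-\lambda/2}\le1/(2W)$. By a union bound over the cells, factor $i$ stays active with probability at most $1/2$.

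After $j$ rounds, the expected number of active factors is thus at most $2^{-j}k$. Every uncovered edge lies in an active factor, so the output fails to be a cover with probability at most $1/6$. Its expected size is at most $2\lambda k$, so its size exceeds $12\lambda k$ with probability at most $1/6$. □

## 5. Conclusions

Given the Unique Games theorem and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial time ratio for graphs with an $(f,k)$-biclique cover is $\Theta(f\log f)$. This answers the inapproximability question of Epasto and Upfal up to a constant factor. With unequal limits $f_L\ge f_R$, the ratio has order $f_L\log f_L$ exactly when $f_R$ is at least a fixed power of $f_L$.

The constant in Theorem 1 is very small, and the theorem says nothing about small values such as $f=2$. We also leave open whether the reduction can be made deterministic, and what the exact order is when $f_R=f_L^{o(1)}$.
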